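# Lex-Leader Symmetry Breaking Does Not Lift Resolution: Exponential Lower Bounds for Every Variable Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding symmetry-breaking predicates to a grounded relational theory has been proposed as a solver-independent alternative to lifted inference. We show that, with lex-leader predicates and resolution-based solvers, this alternative can be exponentially weaker. Consider the pigeonhole principle in which every pigeon and every hole has exactly $d$ partners, for a fixed $d\ge 10^{10}$. Its constants are interchangeable within each type, and lifted inference handles it in polynomial time. We prove that every resolution or bounded-depth Frege refutation over $n$ holes has size $2^{n^{\Omega(1)}}$. This holds even when the lex-leader predicates of all symmetries are available, and for every variable order and choice of polarities. The same bound holds for $d$-regular graphs with $d$ and the number of vertices odd, and for resolution proofs of optimality in a MAP version of the pigeonhole problem.

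## 1 Introduction

Kopp, Singla and Kautz [1] proposed to exploit interchangeable constants by adding symmetry-breaking predicates (SBPs) to a ground theory and calling an ordinary solver. On the pigeonhole principle, their solvers went from timing out at 10 or 15 pigeons to handling 60 or 125. They asked for a characterization of when this approach beats other systems, and for a fuller comparison with lifted inference.

Lifted inference comes with a guarantee: it is polynomial in the domain size for every sentence of two-variable logic with counting quantifiers [6, 7], a class that contains the pigeonhole principle. Can symmetry breaking give a ground solver the same guarantee? A poorly performing SBP does not settle this, since one may break more symmetries or choose a better variable order. A negative answer has to cover all such choices.

We give a negative answer for lex-leader SBPs and solvers whose reasoning is captured by resolution or bounded-depth Frege. It suffices to raise the number of partners in the pigeonhole principle from one to a large constant $d$. Then no variable order, no choice of polarities and no set of symmetries yields refutations smaller than $2^{n^\varepsilon}$ (Theorem 4.1). Only the predicates that a refutation uses are charged to it, so the cost of complete symmetry breaking plays no part. The proof finds, for each order, a copy of the ordinary pigeonhole principle inside the theory on which the SBPs give no useful information.

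Our proof needs $d\ge10^{10}$, a constant we have not optimized. For the particular SBP of [1], with the row-by-row order, we show directly that $d=3$ suffices against resolution. For the pigeonhole theory with large $d$, we also rule out short resolution proofs that derive symmetric copies of clauses.

## 2 Background

**Degree Theories** We study two theories. Each has sets of constants $P$ and $Q$, and each asserts that *every constant lies in exactly $d$ true atoms*.

- In $\mathrm{PHP}^d_n$, the set $P$ consists of $n+1$ pigeons and $Q$ of $n$ holes. The atoms are the pigeon–hole pairs. We put $G=\mathrm{Sym}(P)\times\mathrm{Sym}(Q)$ and $c=d$.
- In $\mathrm{REG}^d_n$, both $d$ and $n$ are odd, and $P=Q$ is one set of $n$ constants. The atoms are the unordered pairs. We put $G=\mathrm{Sym}(P)$ and $c=1$.

For each constant, the grounding has a negative clause on every $d+1$ of its atoms, and a positive clause on every set of all but $d-1$ of its atoms. For fixed $d$ it has polynomial size. Both theories are unsatisfiable by double counting.

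We identify a truth assignment $x$ with the graph of its true atoms, and write $x(e)$ for the value of atom $e$. A *near-model* is a graph in which $c$ *deficient* constants of $P$ have degree $d-1$ and all other constants have degree $d$. Let $V=P\cup Q$, so $|V|\le 2n+1$.

The group $G$ consists of the term equivalent symmetries of [1]. For large $n$, the ground theory has no others. Indeed, clause lengths distinguish the signs of literals, and two atoms share a clause exactly when they share a constant, so Whitney's theorem on line graphs applies.

**Lex-Leader Predicates** For a set of atoms $X$ and $\theta\in G$, let $X^\theta=\{e:\theta(e)\in X\}$. Then $(X^\sigma)^\theta=X^{\sigma\theta}$, and $v$ has the same degree in $x^\theta$ as $\theta(v)$ has in $x$.

An *order* lists the atoms as $e_1,\dots,e_N$ and chooses, separately for each $i$, an ordering $\le_i$ of the two truth values (a polarity). It compares bit strings lexicographically. The predicate of Crawford et al. [2] states that $x\le x^\theta$:

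$$SBP(\theta)=\bigwedge_{i\le N}\Big[\Big(\bigwedge_{j<i}x(e_j)\Leftrightarrow x(\theta e_j)\Big)\Rightarrow x(e_i)\le_i x(\theta e_i)\Big].$$

**Proof Systems** Clause-learning solvers produce resolution refutations. Bounded-depth Frege is a stronger system whose lines are formulas with a bounded number of alternations of connectives. We fix one Frege system and measure size in symbols. Unused hypotheses cost nothing.

Write $\mathrm{PHP}_m$ for $\mathrm{PHP}^1_m$, with variables $y_{ab}$ for $0\le a\le m$ and $1\le b\le m$. An assignment is *$a$-critical* if it matches the pigeons other than $a$ bijectively to the holes. We use the following theorem.

**Fact 2.1** [8, 9]. For each $\ell$ there is $\delta>0$ such that, for large $m$, every depth-$\ell$ refutation of $\mathrm{PHP}_m$ has size at least $2^{m^\delta}$.

## 3 Related Work

The limitations of static symmetry breaking that we know of concern the size or the completeness of the predicates. Lex-leader formulas can be exponentially large [12], and ordering rows and columns can leave many symmetric solutions [13]. Efficient complete SBPs for matrices would put graph isomorphism in coNP [14]. These results leave open whether a few well-chosen predicates give a short refutation. Kołodziejczyk and Thapen [15] study lex-leader reasoning on top of extended resolution and prove simulation results. We know of no earlier lower bound on refutations of a fully interchangeable theory that allows all its lex-leader predicates under an arbitrary order.

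Krishnamurthy's symmetry rule [16] derives symmetric copies of clauses instead of removing models. Exponential lower bounds for it and its variants [17, 18] modify hard formulas so as to destroy their useful symmetries; see also Gaevoy [19]. Riazanov [20] proves a lower bound on a symmetric formula for decision trees with symmetries.

We borrow several techniques. Ben-Sasson [21] and Austrin and Risse [22] route hard formulas along paths in expanders. The removal of wide clauses by random matchings follows Beame and Pitassi [23]. The rigidity calculation resembles that of Kim, Sudakov and Vu [24], and Theorem 6.1 uses a clause measure in the style of [25]. The new ingredients are the masks of Section 4 and their minimization in Section 5, which handle an arbitrary order.

## 4 Symmetry Breaking in Degree Theories

**Theorem 4.1.** Fix $d\ge10^{10}$ and a depth $\ell$. There is $\varepsilon>0$ such that the following holds for all sufficiently large $n$. Let $\mathcal T$ be $\mathrm{PHP}^d_n$ or, when $d$ and $n$ are odd, $\mathrm{REG}^d_n$. For every order, every depth-$\ell$ Frege refutation of $\mathcal T\cup\{SBP(\theta):\theta\in G\}$ has size at least $2^{n^\varepsilon}$.

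In Sections 4 and 5 we fix $d$, $\mathcal T$ and the order. We take $n$ large in terms of $d$ and $\ell$ only.

### 4.1 Early and Late Atoms

The *core* of a graph is its largest subgraph of minimum degree at least 43, which may be empty.

**Definition 4.1.** Let $K_i(x)$ be the vertex set of the core of $x\cap\{e_1,\dots,e_{i-1}\}$. The atom $e_i$ is *late* for $x$ if $e_i\subseteq K_i(x)$, and *early* otherwise. The string $\mathrm{mask}(x)$ is obtained from $x$ by setting its late atoms to 0.

**Lemma 4.1.**

(a) If $x\subseteq x'$, then every atom late for $x$ is late for $x'$.

(b) At most $87n$ edges of $x$ are early.

(c) The early edges of $x$ that precede $e_i$ have a core with vertex set $K_i(x)$.

(d) If $x'$ agrees with $x$ on the atoms early for $x$, then $\mathrm{mask}(x')=\mathrm{mask}(x)$.

*Proof.* (a) Cores grow when edges are added.

(b) If some early edges formed a graph of minimum degree 44, the last of them would be late. So the early edges form a 43-degenerate graph, and there are at most $43|V|\le87n$ of them.

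(c) For $v\in K_i(x)$, take the least $j$ with $v\in K_j(x)$. Then $v$ has 43 edges inside $K_j(x)\subseteq K_i(x)$ that precede $e_j$. They are early, since $v$ was not in the core at their positions.

(d) By (c), the early edges before $e_i$ determine whether $e_i$ is late. By induction on $i$, the graphs $x$ and $x'$ have the same early atoms. ∎

### 4.2 The Host Graph

We confine all assignments to lie between two fixed graphs, up to relabeling. Put $\Delta=8\cdot10^7$, so that $d\ge100(\Delta+100)$. The following lemma is proved in the supplement.

**Lemma 4.2.** There are graphs $H\subseteq\Gamma$, with $H$ of maximum degree at most $\Delta$ and each edge of $\Gamma$ directed from $P$ to $Q$, such that for every $\sigma\in G$:

(H1) If $Y\subseteq\Gamma^\sigma$ has minimum degree at least 43, $\theta\in G$, and $\theta(Y)\subseteq\Gamma^\sigma$, then $\theta$ fixes every vertex of $Y$.

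(H2) Let $\Lambda_\sigma$ consist of the directed edges of $\Gamma^\sigma\setminus H^\sigma$ that are late for $H^\sigma$. If $A\subseteq P$ and $B\subseteq Q$ have size at least $n/100$, then more than $n^{5/4}/5$ edges of $\Lambda_\sigma$ go from $A$ to $B$.

(H3) Every subgraph of $\Gamma$ of maximum degree at most $\Delta+2$ extends within $\Gamma$ to a near-model with any prescribed $c$ deficient constants in $P$.

Inside the host, masks decide lexicographic comparisons.

**Lemma 4.3.** If $x\subseteq\Gamma^\sigma$ violates $SBP(\theta)$, then $\mathrm{mask}(x^\theta)<\mathrm{mask}(x)$.

*Proof.* Let $e_i$ be the first atom on which $x$ and $x^\theta$ differ. Their masks agree before $e_i$, and their edges before $e_i$ have the same core $Y$. From $Y\subseteq x^\theta$ we get $\theta(Y)\subseteq x\subseteq\Gamma^\sigma$. By (H1), $\theta$ fixes $K_i(x)$ pointwise. Since $\theta$ moves $e_i$, this atom is early for both graphs. Both masks therefore retain its value, which is smaller in $x^\theta$. ∎

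## 5 Hiding the Pigeonhole Principle

We will take a near-model with least mask and build the pigeonhole principle on its late atoms. Minimizing over all near-models could trap the deficient constants at the front of the order. We therefore minimize only over those whose deficiencies can be moved freely.

### 5.1 Moving Deficiencies

Put $\kappa=n^{1/5}$.

**Definition 5.1.** A *link* is an atom with one constant designated as its tail, in $P$, and the other as its head, in $Q$. A *link set* is a set of links with distinct atoms, distinct tails and distinct heads.

Given $\sigma$, there is an *arc* from link $r$ to link $r'$ if $\Lambda_\sigma$ contains the edge directed from the tail of $r$ to the head of $r'$. That edge is the *atom of the arc*.

A link set $R$ is *$\sigma$-robust* if $|R|\ge0.88n$ and the following holds. For all $A,B\subseteq R$ with $1\le|A|\le n/100$ and $|B|\le2|A|$, more than $2\kappa|A|$ arcs go from $A$ to $R\setminus B$, and more than $2\kappa|A|$ go from $R\setminus B$ to $A$.

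**Lemma 5.1.**

(a) Every link set of size at least $0.9n$ contains a $\sigma$-robust one.

(b) Suppose $x\supseteq H^\sigma$ has maximum degree at most $d$, and at most $n$ fewer edges than a near-model. Then some $\sigma$-robust link set consists of late edges of $x$ outside $H^\sigma$.

(c) Let $R$ be $\sigma$-robust, let $x$ have maximum degree at most $d$, and let $X\subseteq R$ with $|X|\le\kappa$. Any $r,r'\in X$, possibly equal, are joined by a directed path in $R$ none of whose arcs has its atom in $x$. Its inner links are distinct, lie outside $X$, and number between 1 and $2\log_2n$.

The proof is in the supplement.

**Definition 5.2.** A pair $(\sigma,x)$ is *admissible* if $x$ is a near-model, $H^\sigma\subseteq x\subseteq\Gamma^\sigma$, and there is a $\sigma$-robust link set of late edges of $x$ outside $H^\sigma$ whose tails include all deficient constants.

**Lemma 5.2.** An admissible pair exists.

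*Proof.* Let $\sigma$ be the identity. By (H2), a maximal link set in $\Lambda_\sigma$ has size at least $0.99n$, so it contains a robust set $R$. By (H3), $H\cup R$ extends to a near-model that is deficient at $c$ tails of $R$. The links of $R$ are late for it by Lemma 4.1(a). ∎

### 5.2 The Substitution

**Definition 5.3.** A clause over the variables of $\mathrm{PHP}_m$ is *$\gamma$-harmless* if there are at least $\gamma m$ pigeons $a$ such that every $a$-critical assignment satisfies it.

**Theorem 5.1.** Let $m=\lfloor n^{1/11}\rfloor$ and $\gamma=2^{-c-1}$, and let $\Theta\subseteq G$ have size at most $2^{\sqrt m}$. There is a substitution $\tau$, sending atoms to truth values or literals of $\mathrm{PHP}_m$, such that:

1. every clause of $\mathcal T$ becomes true or a weakening of a clause of $\mathrm{PHP}_m$;
2. for $\theta\in\Theta$, every conjunct of $SBP(\theta)$ becomes true or a $\gamma$-harmless clause, after truth values and trivial comparisons are simplified away.

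*Proof.* Choose an admissible pair $(\sigma,x)$ with $\mathrm{mask}(x)$ least, and let $R$ be its robust link set.

*Choosing terminals.* Since $|R|\le n$, Lemma 5.1(b) applies to $(x\setminus R)^\theta\supseteq H^{\sigma\theta}$ for each $\theta\in\Theta$. It gives a $\sigma\theta$-robust link set $R_\theta$ of late edges of that graph outside $H^{\sigma\theta}$. Let $P_\theta$ be the image under $\theta$ of the tails of $R_\theta$, so $|P_\theta|\ge0.88n$.

We choose distinct *terminals* $r_{k,a}\in R$ for $1\le k\le c$ and $0\le a\le m$. The tail of $r_{k,0}$ is the $k$th deficient constant. The other terminals are drawn uniformly without replacement, in order of increasing $a$. Call $a\ge1$ *good for $\theta$* if the tails of $r_{1,a},\dots,r_{c,a}$ all lie in $P_\theta$.

At most $0.12n+1$ links have a tail outside $P_\theta$. So each draw has its tail in $P_\theta$ with conditional probability at least $1/2$, and the number of good indices dominates $\mathrm{Bin}(m,2^{-c})$. It is below $\gamma m$ with probability at most $e^{-\gamma m/4}$. By a union bound, we can fix the terminals so that every $\theta\in\Theta$ has at least $\gamma m$ good indices.

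*Defining $\tau$.* For each $k$, each $0\le a\le m$ and each $1\le b\le m$, use Lemma 5.1(c) to choose a path from $r_{k,a}$ to $r_{k,b}$. Take $X$ to be the terminals together with all inner links already used. This is allowed because $O(cm^2\log n)\le\kappa$.

On the path for $(k,a,b)$, let $\tau$ send the atom of each arc to $y_{ab}$ and each inner link to $\neg y_{ab}$. Send the terminals $r_{k,b}$ with $b\ge1$ to 0. Send every other atom $e$ to $x(e)$.

This is well defined. Links lie in $x$ and the atoms of the chosen arcs do not. Distinct arcs have distinct atoms. Every chosen arc touches an inner link, which belongs to just one path.

Let $x_y$ be the graph that $\tau$ produces from an assignment $y$. The substitution changes only atoms in $R\cup\Lambda_\sigma$, and these are late for $x$ and lie outside $H^\sigma$. Hence, for every $y$,

$$H^\sigma\subseteq x\setminus R\subseteq x_y\subseteq\Gamma^\sigma,\qquad \mathrm{mask}(x_y)=\mathrm{mask}(x).\tag{1}$$

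*Proof of 1.* At each constant $v$, the atoms not sent to 0 fall into exactly $d$ groups:

- An unchanged edge of $x$ forms a group with value 1.
- An inner link at $v$, with the path arc that meets it at $v$, forms a group $\{\neg y_{ab},y_{ab}\}$.
- If $v$ is the tail of $r_{k,a}$, the arcs leaving that terminal form the row $\{y_{ab}\}_b$. This replaces the deleted terminal if $a\ge1$, and supplies the missing edge if $a=0$.
- If $v$ is the head of $r_{k,b}$ with $b\ge1$, the arcs entering that terminal form the column $\{y_{ab}\}_a$, which replaces the terminal.

A negative clause at $v$ has $d+1$ atoms, so it contains an atom sent to 0 or two atoms of one group. A positive clause omits only $d-1$ atoms, so it contains a whole group. In each case the clause becomes true or a weakening of a row or column axiom.

*Proof of 2.* Consider the $i$th conjunct of $SBP(\theta)$.

Suppose $\theta$ moves a constant of $K_i(x)$. By Lemma 4.1(c) and (H1), some early edge $e_j$ of $x$ with $j<i$ has $\theta(e_j)\notin\Gamma^\sigma$. Then $\tau(e_j)=1$ and $\tau(\theta e_j)=0$. The premise is false, so the conjunct is true.

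Suppose instead that $\theta$ fixes $K_i(x)$ pointwise. Every late $e_j$ with $j\le i$ is then fixed, so its comparison is trivial. Every early $e_j$ is sent to a truth value, so its comparison becomes a literal or a truth value. The conjunct thus simplifies to true or to a clause.

To see that this clause is harmless, let $a$ be good for $\theta$ and let $y$ be $a$-critical. Each group has exactly one true atom, except for the copies of row $a$, which have none. So $x_y$ is a near-model, deficient at the tails of the $r_{k,a}$. These lie in $P_\theta$, so the deficient constants of $x_y^\theta$ are tails of $R_\theta$.

By (1) and Lemma 4.1(a), the links of $R_\theta$ are late edges of $x_y^\theta$, and $H^{\sigma\theta}\subseteq x_y^\theta\subseteq\Gamma^{\sigma\theta}$. Hence $(\sigma\theta,x_y^\theta)$ is admissible. Minimality gives

$$\mathrm{mask}(x_y^\theta)\ge\mathrm{mask}(x)=\mathrm{mask}(x_y).$$

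By Lemma 4.3, $x_y$ satisfies $SBP(\theta)$, so $y$ satisfies the clause. ∎

### 5.3 The Lower Bound

Harmless clauses do not make the pigeonhole principle easy, as the supplement shows.

**Lemma 5.3.** For all $\ell$ and $\gamma>0$ there is $\delta>0$ such that, for large $m$, every depth-$\ell$ refutation of $\mathrm{PHP}_m$ together with any set of $\gamma$-harmless clauses has size at least $2^{m^\delta}$.

*Proof of Theorem 4.1.* Take a refutation of size $S\le2^{\sqrt m}$, and let $\Theta$ be the set of symmetries whose predicates it uses. Apply $\tau$ to every line. Each substituted hypothesis has a constant-depth derivation of size $n^{O(1)}$ from clauses of $\mathrm{PHP}_m$ and harmless clauses. We obtain a refutation of depth $\ell+O(1)$ and size $Sn^{O(1)}$, so $Sn^{O(1)}\ge2^{m^\delta}$ by Lemma 5.3. Any positive $\varepsilon<\min(\delta,1/2)/11$ works. ∎

## 6 Consequences for Solvers

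**Clausal Encodings** Tools such as Shatter and BreakID [3, 4] use *chain encodings*. Auxiliary variables record that a prefix of $x$ agrees with $x^\theta$, and short clauses propagate agreement and impose the next comparison. SAT modulo symmetries [5] instead generates clauses on demand, each implied by one lex-leader predicate.

**Corollary 6.1.** For $d$ and $\mathcal T$ as in Theorem 4.1 and every order, resolution needs size $2^{n^{\Omega(1)}}$ to refute $\mathcal T$, even given chain encodings of all $SBP(\theta)$ and all clauses implied by a single $SBP(\theta)$.

*Proof.* Replace each auxiliary variable by the conjunction of equivalences it stands for. Each encoding clause then has a short constant-depth derivation from its predicate.

The same holds for a clause $C$ implied by $SBP(\theta)$. By induction along the order, the predicate yields a disjunction of $N+1$ cases: $x=x^\theta$, or the first difference is at $e_i$ and favors $x$. Each case is a 2-CNF that implies the predicate. It is therefore inconsistent with $\neg C$, and inconsistent 2-CNFs have short refutations. Now apply Theorem 4.1. ∎

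**MAP Inference** Require each pigeon to have exactly $d$ holes. Let a hole $b$ take more than $d$ pigeons only if a new atom $\mathrm{Over}(b)$ is true, at unit cost. For large $n$ the optimal cost is 1. This theory lies in two-variable logic with counting, so its models of each cost can be counted in time polynomial in $n$ [7].

**Corollary 6.2.** For fixed $d\ge10^{10}$, every resolution proof that cost 0 is impossible has size $2^{n^{\Omega(1)}}$. This holds with all term symmetries broken as in Corollary 6.1, under any order on all the atoms.

*Proof.* Set all Over atoms to false. Their comparisons become trivial, and what remains is a refutation covered by Corollary 6.1. ∎

**Small Degrees** The predicate CSBP of [1] breaks the swaps of adjacent constants. With the row-by-row order and false before true, it sorts the rows and the columns. For $d=1$ this forces successive pigeons into strictly decreasing holes, and a short refutation follows. Its advantage is already gone at $d=3$.

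**Proposition 6.1.** For $n=5j+2$ with $j\ge2$, resolution needs size $2^{\Omega(n)}$ to refute $\mathrm{PHP}^3_n$ with this CSBP, encoded as in Corollary 6.1.

*Proof.* Let $X$ be the $2j\times3j$ incidence matrix of a simple cubic graph. Let $Y$ be the $(3j+3)\times(2j+2)$ transposed incidence matrix of another. Permute each so that its rows and columns increase lexicographically, for instance by taking its lex-leader. Restrict the atoms to

$$\begin{pmatrix}0&X\\Y&*\end{pmatrix}.$$

Adjacent rows, and adjacent columns, first differ at a fixed entry and in the right direction. So all predicates become true, and all auxiliary variables receive truth values.

The free block has $3j+3$ rows and $3j$ columns, each needing exactly one true entry. Substitute three diagonal copies of the same variables, and zeros elsewhere. This yields $\mathrm{PHP}_j$, which needs resolution size $2^{\Omega(j)}$ [10, 11]. ∎

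**Symmetric Learning** The global symmetry rule [16] infers the image of any derived clause under a symmetry of the theory. It does not help either (see the supplement).

**Theorem 6.1.** For fixed $d\ge10^{10}$ and large $n$, every refutation of $\mathrm{PHP}^d_n$ in resolution with the global symmetry rule has at least $n^n$ clauses.

## 7 Conclusion and Future Work

Some theories are tractable for lifted inference and have fully interchangeable constants, yet remain exponentially hard for resolution and bounded-depth Frege under every use of lex-leader predicates for a common order.

The result cannot extend to all sound SBPs. For example, "the first pigeon has fewer than $d$ holes or the first hole has more than $d$ pigeons" holds somewhere in every orbit and contradicts the theory at once. Writing it down presupposes the counting argument that the solver lacks. Cutting planes can make that argument directly, and our bounds do not apply to it.

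Future work includes lowering $d$ to 3 for all orders, raising the resolution bound to $2^{\Omega(n)}$ for all orders, and treating non-lexicographic orderings such as Gray codes.

---

# Supplemental Material

## 4.2 The Host Graph

*Proof of Lemma 4.2.* Put each atom in $\Gamma$ independently with probability $q=n^{-2/3}$. Direct each edge from pigeon to hole for PHP, and uniformly at random for REG.

Subsample $\Gamma$ to get $H_0$, in which each atom appears independently with probability $d_0/n$, where $d_0=\Delta/2=4\cdot10^7$. Obtain $H$ by deleting from $H_0$ all edges at constants of degree above $\Delta$. By the Chernoff bound, an edge of $H_0$ is deleted with conditional probability at most $2e^{-d_0/3}$. By Markov's inequality, at most $n$ edges are deleted with probability at least $0.9$.

Fix in advance a family $\mathcal F$ of at most $n^{7n}$ triples $(F,A,B)$, where $A\subseteq P$ and $B\subseteq Q$ are disjoint and $F$ is a set of atoms between them. Put $(V_1,V_2)=(P,Q)$ for PHP. For REG, fix a partition $(V_1,V_2)$ into sides of sizes $(n\pm1)/2$. With probability $0.9-o(1)$, the following three events hold.

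**(E1)** *Any disjoint $A\subseteq P$ and $B\subseteq Q$ of size at least $n/300$ are joined by at least $199n$ edges of $H$.*

The expected number of edges in $H_0$ exceeds $400n$. Fewer than $200n$ occur with probability at most $e^{-50n}$, and there are at most $3^{|V|}$ pairs.

**(E2)** *If $(F,A,B)\in\mathcal F$ and $F$ contains $100n$ edges of $H$, then it contains at least $n^{5/4}/4$ edges of $\Gamma$ directed from $A$ to $B$.*

If $|F|<n^{23/12}$, it contains $100n$ edges of $H_0$ with probability at most $(ed_0n^{-1/12}/100)^{100n}\le n^{-8n}$. Otherwise, the expected number of suitably directed edges of $\Gamma$ is at least $n^{5/4}/2$, and the failure probability is at most $\exp(-n^{5/4}/16)$. Take a union bound over $\mathcal F$.

**(E3)** *Let $A$ be a nonempty subset of one side. Let $B$ be a subset of the other side, of size at least $n/7$, that omits fewer than $2|A|$ of its constants. Then at least $2d|A|$ edges of $\Gamma$ join $A$ to $B$.*

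There are at most $2(n+2)^{3a}$ such pairs with $|A|=a$. Each fails with probability at most $\exp(-an^{1/3}/56)$.

*Property (H1).* By conjugation, it suffices to treat $\Gamma$ itself. Suppose $\theta$ moves exactly $s\ge1$ vertices of $Y$. At least $43s/2$ edges of $Y$ touch them, and $\theta$ fixes at most $s/2$ of these edges. Among the remaining $21s$ or more, greedily choose $7s$ edges $e$ so that all $14s$ atoms $e,\theta(e)$ are distinct. Each choice excludes at most two others.

These atoms all lie in $\Gamma$. They are determined by the $s$ moved vertices, their images, and the $7s$ chosen edges. The probability that such a configuration exists is at most

$$\sum_{s\ge1}|V|^{2s}\binom{s|V|}{7s}q^{14s}\le\sum_{s\ge1}\big(|V|^9n^{-28/3}\big)^s=o(1).$$

*Property (H2).* The set of atoms late for a graph is determined by the time at which each constant enters the core. So at most $(N+1)^{|V|}$ sets $Z$ can arise in this way. Let $\mathcal F$ contain $(F,A,B)$ for every such $Z$, every $\sigma$ and every disjoint $A,B$, where $F$ consists of the atoms of $\sigma(Z)$ between $A$ and $B$. This family does not depend on the random graphs, and its size is at most $n^{(6+o(1))n}$.

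Given $A$ and $B$ as in (H2), pass to disjoint subsets of size at least $n/300$. By (E1) and Lemma 4.1(b), at least $199n-87n>100n$ late edges of $H^\sigma$ join them. By (E2), at least $n^{5/4}/4$ edges of $\Gamma^\sigma$ from $A$ to $B$ are late for $H^\sigma$. At most $\Delta n$ of these belong to $H^\sigma$.

*Property (H3).* Let $f(v)\in[d-\Delta-3,d]$ be the number of edges still needed at $v$. For PHP we have $f(V_1)=f(V_2)$.

For REG, the difference between these sums is even and at most $d+(\Delta+3)n$. We remove it by adding edges of $\Gamma$ inside the heavier side, one at a time, while keeping $f\ge d/2$. Throughout, $\sum_v(d-f(v))\le2(\Delta+4)n$, so at most $n/25$ constants have $f<d/2+1$. By (H2), the remaining constants of that side span more than $dn$ edges of $\Gamma$. A suitable unused edge therefore always exists.

Now $f(V_1)=f(V_2)$ and $d/2\le f\le d$. By max-flow min-cut, unused edges between the sides can meet all demands provided that, for all $A\subseteq V_1$ and $B\subseteq V_2$, the number joining $A$ to $B$ is at least

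$$f(A)-f(V_2\setminus B)=f(B)-f(V_1\setminus A).$$

Suppose this quantity is positive and, by symmetry, $|A|\le|B|$. Then $|V_2\setminus B|<2|A|\le2|B|$, so $|B|\ge n/7$. Event (E3) gives $2d|A|$ edges, of which at most $d|A|$ are used. The remaining $d|A|\ge f(A)$ suffice. ∎

## 5.1 Moving Deficiencies

*Proof of Lemma 5.1.* By (H2), more than $n^{5/4}/5$ arcs go from any subset of a link set to any other, if both have size at least $n/100$.

(a) While some pair $(A,B)$ violates the arc condition in the current set, delete $A$. Classify the deletion by whether outgoing or incoming arcs were too few.

Suppose the deletions of one class reach total size $n/100$, and stop at the first such moment. By symmetry, let this be the outgoing class. Let $A^*$ and $B^*$ be the unions of its sets $A$ and $B$. Then $|A^*|\le0.02n$ and $|B^*|\le0.04n$, and at most $0.03n$ links have been deleted in all. At least $0.83n$ links remain outside $B^*$. They receive at most $2\kappa|A^*|<n^{6/5}$ arcs from $A^*$, a contradiction.

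So the process ends after deleting fewer than $0.02n$ links, and what remains is robust.

(b) Discard the edges of $H^\sigma$ and the early edges. Compared with a near-model, at most $(\Delta+88)n$ edges are missing.

For PHP, at least $dn-(\Delta+88)n$ edges remain. König's edge-coloring theorem gives a matching containing a $1/d$ fraction of them.

For REG, at least $(dn-1)/2-(\Delta+88)n$ edges remain. Orient them with all in-degrees and out-degrees at most $(d+1)/2$, using Euler tours. König's theorem, applied to the bipartite graph of tails and heads, gives a link set containing a $2/(d+1)$ fraction.

In both cases the link set has size at least $0.9n$, and (a) applies.

(c) Call an arc *usable* if its atom is not in $x$. At most $d$ unusable arcs leave or enter any link. For $A\subseteq R$, let $A^+$ be the set of links outside $X$ reached from $A$ by one usable arc.

If $1\le|A|\le n/100$, then $|A^+|>2|A|$. Otherwise take $B=A^+$ in Definition 5.1. Every arc from $A$ to $R\setminus B$ is unusable or enters $X$, so there are at most $(d+\kappa)|A|\le2\kappa|A|$ of them, a contradiction.

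Starting from $\{r\}$, we thus reach a set of more than $n/100$ links outside $X$ within $\log_2n$ steps. The same holds backward from $r'$. There are only $O(dn)$ unusable arcs, so a usable arc joins the first set to the second. Removing repeated inner links from the resulting walk gives the path. ∎

## 5.3 The Lower Bound

*Proof of Lemma 5.3.* Suppose a refutation has size below $2^{m^\delta}$, where $0<\delta\le1/4$. Put $t=\lceil20m^\delta\rceil$. For each harmless clause used, fix $\lceil\gamma m\rceil$ *witness* pigeons as in Definition 5.3. We may ignore tautologies and weakenings of axioms. The negative literals of each remaining clause then form a matching.

*Removing wide clauses.* For $\lfloor m/2\rfloor$ steps, match a uniformly random free pigeon to a uniformly random free hole, and set their row and column accordingly. Call a clause *wide* if it is not yet satisfied and has at least $t$ unset negative literals or at least $tm$ unset positive literals.

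Each step satisfies a wide clause with probability at least $t/(4m)$. A clause that is wide at the end was wide throughout, which has probability at most $e^{-t/10}$. Also, a clause keeps at least $\gamma m/4$ free witnesses except with probability $e^{-\Omega(m)}$. By a union bound, fix a restriction under which no harmless clause used is wide and all keep that many witnesses. The axioms become $\mathrm{PHP}_{\lceil m/2\rceil}$.

*Deriving the remaining clauses.* Let $C$ be a restricted clause that is not satisfied, and assume $\neg C$. This matches fewer than $t$ further pairs. It leaves $M+1$ pigeons and $M\ge m/2-t$ holes, with fewer than $tm$ pairs among them forbidden.

Call a hole *narrow* if it allows fewer than $6t$ of these pigeons. Each narrow hole has more than $m/6$ forbidden pairs, so there are fewer than $6t$ narrow holes. Together they allow fewer than $36t^2=o(m)$ pigeons. Choose a remaining witness $a$ that no narrow hole allows.

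The other $M$ pigeons have no perfect matching through allowed pairs, since that would give an $a$-critical assignment falsifying the original clause. By the Frobenius–König theorem, there are a set $X$ of pigeons with $a\notin X$ and a set $Y$ of holes such that $|X|+|Y|=M+1$ and all of $X\times Y$ is forbidden. The larger set has more than $m/6$ elements, so the smaller has fewer than $6t$.

- If $|X|<6t$, the pigeons of $X$ are confined to the $|X|-1$ holes outside $Y$.
- If $|Y|<6t$, the holes of $Y$ allow only the $|Y|$ pigeons outside $X$. They are therefore narrow and do not allow $a$, so they are confined to $|Y|-1$ pigeons.

In either case, exhaustive search refutes $\neg C$ from the pigeonhole axioms, in resolution size $(6t)^{6t}m^{O(1)}$.

Inserting these derivations gives a refutation of $\mathrm{PHP}_{\lceil m/2\rceil}$ of depth $\ell+O(1)$ and size $2^{O(m^\delta\log m)}$. For small enough $\delta$, this contradicts Fact 2.1. ∎

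## 6 Consequences for Solvers

*Proof of Theorem 6.1.* Suppose there is a shorter refutation. Closing it under $G$ gives an ordinary resolution refutation with at most $n^{4n}$ clauses.

Draw $H\subseteq\Gamma$ as above, using the following family $\mathcal F$. For each clause $C$ and each $A\subseteq P$, $B\subseteq Q$, include $(F,A,B)$, where $F$ consists of the atoms between $A$ and $B$ that do not occur positively in $C$. This gives at most $n^{5n}$ triples. Since $n^{4n}q^{100n}=o(1)$, we may also assume that no clause has $100n$ or more negative literals, all of them on edges of $\Gamma$.

Let $\mu(C)$ be the least size of a set $U$ of constants such that no graph between $H$ and $\Gamma$ both falsifies $C$ and has degree $d$ throughout $U$. Axioms have $\mu\le1$, and $\mu$ is subadditive under resolution.

Suppose $\mu(C)>0$. Then $C$ has no positive literal on $H$, and its negative literals all lie on $\Gamma$. Their number $w$ is thus below $100n$. The host and $\neg C$ impose lower and upper bounds on the atoms. By Hoffman's circulation theorem and minimality, a smallest $U$ splits into a set $A$ on one side and a set $B$ on the other with

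$$d|A|+\lambda>d|B|+u.$$

Here $\lambda$ counts the atoms forced true between $B$ and the complement of $A$. The term $u$ counts the atoms not forced false between $A$ and the complement of $B$. Complements are taken within sides. Since $\lambda\le\Delta|B|+w$ and $\Delta\le d/2$,

$$u+d|B|/2<d|A|+w.\tag{2}$$

For the empty clause, $w=0$, so (2) gives $|B|<2|A|$ and $u<d|A|$. If $|U|\le n/4$, this contradicts (E3) applied to $A$ and the complement of $B$. Hence the empty clause has $\mu>n/4$, and some clause $C$ has $n/4<\mu(C)\le n/2$.

For this clause, (2) gives $|A|\ge n/100$ and $u=O(dn)$. The complement of $B$ has size at least $n/2$. By (E1), at least $199n$ edges of $H$ join it to $A$, and none of them occurs positively in $C$. By (E2), $u\ge n^{5/4}/4$, a contradiction. ∎
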